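# Family-wise separation rates for arbitrary collections of linear hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simultaneous testing of an arbitrary collection of $N$ linear hypotheses in Gaussian regression with known variance, under strong control of the Family-Wise Error Rate. For the Euclidean distance and unrestricted alternatives, we bound the minimax Family-Wise Separation Rate from above and below in terms of two Gaussian complexities of the collection. The bounds are nonasymptotic, need no assumption on the dimensions or the positions of the hypotheses, and differ by a factor of order at most $\sqrt{\ln\ln N}$. Up to this factor, a single-step chi-square procedure is therefore minimax among all multiple tests. The factor is sharp: for some collections, it is lost by every procedure that rejects hypotheses in the order of their chi-square $p$-values. We also treat separation radii that vary from one hypothesis to another.

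*MSC subject classifications.* 62H15, 62C20, 62J15.

*Key words and phrases.* Multiple testing, linear hypotheses, separation rate, minimax test, Gaussian chaos.

## 1. Introduction

Testing many linear hypotheses on a Gaussian mean is one of the oldest multiple testing problems (Scheffé [18], Gabriel [10]). It covers contrasts and interactions in the analysis of variance, submodels of a regression and overlapping groups of variables. Many procedures control its Family-Wise Error Rate (FWER). Much less is known about how far a hypothesis must be from the truth before some such procedure can reject it.

Fromont, Lerasle and Reynaud-Bouret [9] made this question precise. The Family-Wise Separation Rate (FWSR) of a multiple test is the smallest distance beyond which all false hypotheses are rejected with prescribed probability. They proposed its minimax value as a measure of the complexity of a multiple testing problem. They studied it over sparse alternatives, for nested hypotheses and for coordinate hypotheses whose errors are independent or equal within blocks. Their lower bounds reduce the problem to a single test of the intersection of the hypotheses, to which the theory of Ingster [12] and Baraud [3] applies.

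This reduction cannot handle a general collection. Any single linear hypothesis in $\mathbb R^n$ can be tested at a distance of order $n^{1/4}$, whereas the minimax FWSR may be of order $n^{1/2}$.

Other optimality results concern particular procedures or particular hypotheses. Lehmann, Romano and Shaffer [13] and Li and Dong [14] optimize over monotone procedures. Rosset et al. [17] characterize optimal procedures through linear programs. Meinshausen, Maathuis and Bühlmann [15] compare the Westfall–Young procedure with an oracle threshold. The sharp boundaries of [1, 7, 11] concern individual coordinates of a sparse vector. Addario-Berry et al. [2] consider general families of sets, but for a single detection problem. We know of no previous determination of the minimax FWSR for a general collection of subspaces, even up to logarithmic factors.

We give one here, for known variance, the Euclidean distance and unrestricted alternatives. It involves two quantities. The first is the expected maximum of the centered chi-square statistics under pure noise. The second measures how many directions the residuals of a fixed signal can take, and may be large even when the test statistics are almost identical under pure noise. For every collection of $N$ hypotheses, these quantities give the minimax FWSR up to a factor of order $\sqrt{\ln\ln N}$, and for large classes of collections they give it up to a constant. The upper bound is achieved by the multiple test associated with an aggregated test of the type introduced by Baraud, Huet and Laurent [4].

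We then show that the remaining factor is intrinsic. Two collections may have comparable complexities and comparable mutual distances, while their minimax rates differ by a factor of order $\sqrt{\ln\ln N}$. For the easier one, the Bonferroni, Holm and min-$p$ procedures all lose this factor, and we construct a procedure that does not.

The main difficulty is the lower bound. The first complexity is the supremum of a Gaussian chaos of order two, for which the usual chaining bounds cannot be reversed in general [19]. We therefore use chaining only at large scales. At small scales we bound the chaos directly from the existence of a good multiple test, by choosing a true hypothesis according to the law of the maximizer of a Gaussian functional. Our local entropy arguments follow the classical method of Le Cam and Birgé [5]. The idea of bounding Gaussian suprema through a statistical problem also appears, for estimation, in the work of Pathak and Zhivotovskiy [16] and Zadik [20].

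Section 2 contains the definitions and the standard tools. The results are stated in Section 3, open questions are listed in Section 4, and the proofs are given in Section 5.

## 2. Preliminaries

*Notation.* We observe $X=f+\sigma\varepsilon$, with distribution $P_f$, where $f\in\mathbb R^n$ is unknown and $\varepsilon$ is standard Gaussian. The variance is known and we take $\sigma=1$, so that all distances are in units of $\sigma$. The letters $\xi$ and $h$ also denote standard Gaussian vectors.

For a subspace $S$, let $D_S$ be its dimension, $\Pi_S$ the orthogonal projection onto it, and $\Pi_S^\perp=I-\Pi_S$. We set
$$T_S=\|\Pi_SX\|^2-D_S,\qquad Z_S=\|\Pi_S\varepsilon\|^2-D_S .$$
The distance between subspaces is the Frobenius distance $\Delta(S,S')=\|\Pi_S-\Pi_{S'}\|_F$. Since $\|\Pi_S\Pi_{S'}^\perp\|_F^2=D_S-\operatorname{tr}(\Pi_S\Pi_{S'})$,
$$\begin{aligned}\|\Pi_S\Pi_{S'}^\perp\|_F^2+\|\Pi_{S'}\Pi_S^\perp\|_F^2&=\Delta(S,S')^2,\\ \|\Pi_S\Pi_{S'}^\perp\|_F^2-\|\Pi_{S'}\Pi_S^\perp\|_F^2&=D_S-D_{S'}.\end{aligned}\tag{1}$$

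The Gaussian width of a bounded set $\Theta$ is $w(\Theta)=\mathbb E\sup_{\theta\in\Theta}\langle\theta,\xi\rangle$, with $w(\varnothing)=0$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

### 2.1. Multiple tests and the Family-Wise Separation Rate

Let $\mathcal S$ be a collection of $N\ge1$ nonzero subspaces of $\mathbb R^n$. Each $S\in\mathcal S$ defines the hypothesis $H_S$: "$\Pi_Sf=0$". Every nontrivial linear hypothesis has this form, and the Euclidean distance from $f$ to $H_S$ is $\|\Pi_Sf\|$.

A multiple test is a subset $\mathcal R\subset\mathcal S$ of rejected hypotheses, depending on $X$ and possibly on an independent randomization. Our upper bounds use no randomization. We fix $\alpha,\beta>0$ with $\alpha+\beta\le1/2$ throughout. Following [9], we define
$$\begin{aligned}
\mathrm{FWER}(\mathcal R)&=\sup_{f\in\mathbb R^n}P_f(\exists S\in\mathcal R,\ \Pi_Sf=0),\\
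\mathrm{FWSR}(\mathcal R)&=\inf\Big\{r>0:\ \sup_{f\in\mathbb R^n}P_f(\exists S\in\mathcal S\setminus\mathcal R,\ \|\Pi_Sf\|\ge r)\le\beta\Big\},\\
m\mathrm{FWSR}(\mathcal S)&=\inf\{\mathrm{FWSR}(\mathcal R):\ \mathrm{FWER}(\mathcal R)\le\alpha\}.
\end{aligned}$$

A *single-step chi-square test* has the form $\{S:T_S>t_S\}$, with deterministic thresholds $t_S$. Choosing these thresholds amounts to choosing the individual levels of an aggregated test; see [9], Sections 2.3 and 3.1. Our reference procedure is
$$\mathcal R_\chi=\{S\in\mathcal S:\ T_S>q_\alpha\},$$
where $q_\alpha$ is the $(1-\alpha)$ quantile of $\max_{S\in\mathcal S}Z_S$. Since $T_S=Z_S$ when $H_S$ is true, $\mathrm{FWER}(\mathcal R_\chi)\le\alpha$.

### 2.2. Standard tools

We use the following facts; see, for instance, [6, 19].

**(G1)** *Concentration.* If $F$ is 1-Lipschitz, each of the events $\pm(F(\xi)-\mathbb EF(\xi))\ge t$ has probability at most $e^{-t^2/2}$. For $M$ such functions, $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\sqrt{2\ln M}$. If a closed set has Gaussian measure at least $1/2$, then $\xi$ is at distance more than $t$ from it with probability at most $e^{-t^2/2}/2$.

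**(G2)** *Sudakov's and Dudley's inequalities.* If $\mathcal N(\Theta,t)$ is the least number of Euclidean balls of radius $t$ covering $\Theta$, then
$$c\sup_{t>0}t\sqrt{\ln\mathcal N(\Theta,t)}\le w(\Theta)\le C\int_0^\infty\sqrt{\ln\mathcal N(\Theta,t)}\,dt .$$

**(G3)** *Quadratic forms.* If $A_1,\dots,A_M$ are symmetric matrices with operator norm at most 1 and Frobenius norm at most $\delta$, then
$$\mathbb E\max_i|\langle\xi,A_i\xi\rangle-\operatorname{tr}A_i|\le C\big(\delta\sqrt{\ln(2M)}+\ln(2M)\big).$$

Finally, for two probabilities $\mathbb P,\mathbb P'$ and an event $\Omega$, the data processing inequality for the Kullback–Leibler divergence gives
$$\mathbb P(\Omega)\ln\frac1{\mathbb P'(\Omega)}\le\ln2+\mathrm{KL}(\mathbb P,\mathbb P').\tag{2}$$
This contains Fano's inequality: if a uniform index among $M$ distributions $\mathbb P_j$ can be recovered with probability $p$, then $p\ln M\le\ln2+\max_j\mathrm{KL}(\mathbb P_j,\mathbb P')$ for every $\mathbb P'$.

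## 3. Main results

### 3.1. The minimax rate of an arbitrary collection

Let $D=\max_{S\in\mathcal S}D_S$ and $\bar D=\max_{S,S'\in\mathcal S}\Delta(S,S')^2\le2D$.

**Definition 1.** The *quadratic complexity* and the *residual complexity* of $\mathcal S$ are
$$Q=\mathbb E\max_{S\in\mathcal S}|Z_S|,\qquad \Lambda=\sup_{f\in\mathbb R^n}w\big(\{\Pi_Sf:\ S\in\mathcal S,\ \|\Pi_Sf\|\le1\}\big).$$

Comparing the second and fourth moments of one $Z_S$, and using (G3) and (G1), one gets
$$c\sqrt D\le Q\le C\big(\sqrt{D\ln(2N)}+\ln(2N)\big),\qquad\Lambda^2\le2\ln N.\tag{3}$$
We also set
$$x=\ln\frac1{\alpha\beta},\qquad s^2=\sqrt{Dx}+x,\qquad L=\ln\Big(e+\frac{\bar D\,(Q\wedge\ln N)}{Q^2}\Big).$$
The quantity $s$ is the order of the separation rate of the hardest single hypothesis.

**Theorem 1.** *For every finite collection $\mathcal S$ and all $\alpha,\beta>0$ with $\alpha+\beta\le1/2$,*
$$c\Big(\frac QL+\Lambda^2+s^2\Big)\le m\mathrm{FWSR}(\mathcal S)^2\le\mathrm{FWSR}(\mathcal R_\chi)^2\le C\big(Q+\Lambda^2+s^2\big).$$
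*In particular, by* (3),
$$\mathrm{FWSR}(\mathcal R_\chi)\le C\sqrt{\ln(e+\ln N)\wedge\ln(eD)}\ \ m\mathrm{FWSR}(\mathcal S).$$

*Comments.*

(i) The bounds match up to constants whenever $L$ is bounded. This is the case if $Q\ge c\sqrt{D\ln N}$, and also if $\bar D\le CQ$. For example, let $n\ge4$ and consider any collection of submodels "$f\in V$" with $\dim V\le\sqrt n$, however they overlap. Then $\bar D\le2\sqrt n\le CQ$, so $\mathcal R_\chi$ is minimax up to an absolute constant.

(ii) Suppose that the hypotheses are "$f_i=0$ for all $i\in G$", for $G$ in an arbitrary family of $N$ nonempty groups. Then
$$Q+\Lambda^2\asymp\mathbb E\max_G\Big|\sum_{i\in G}\varepsilon_i\Big|+\ln N .$$
Indeed, a symmetric exponential variable is half the difference of two independent $\chi^2(2)$ variables. Replacing the $\varepsilon_i^2-1$ by such variables therefore changes $Q$ by a factor at most 2. Talagrand's theorems on exponential and Gaussian processes [19] state that the resulting supremum over $\Theta=\{0\}\cup\{\mathbb 1_G\}_G$ has order $w(\Theta)+\gamma_1(\Theta,\ell_\infty)$. Since distinct points of $\Theta$ are at $\ell_\infty$ distance 1, the last term has order $\ln(N+1)$. The bound on $\Lambda$ comes from (3).

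(iii) The term $\Lambda$ cannot be dropped. Fix a unit vector $e_0$, and let $v$ range over a finite $1/2$-net of the unit sphere of $e_0^\perp$. Consider the hypotheses "$f\in\mathrm{span}(e_0+\eta v)$". As $\eta\to0$, all the variables $Z_S$ converge to the same limit, and $Q\le C\sqrt n$ for small $\eta$. However, the residuals of $f=-e_0/\eta$ are $(v-\eta e_0)/(1+\eta^2)$, so that $\Lambda\asymp\sqrt n$. For fixed $\alpha,\beta$, the minimax FWSR is thus of order $n^{1/2}$, although every hypothesis and every intersection can be tested alone at distance of order $n^{1/4}$.

### 3.2. Separation radii depending on the hypothesis

When the dimensions $D_S$ are very different, one may want a separate radius for each hypothesis. We say that $\mathcal R$ *achieves* the radii $(r_S)_{S\in\mathcal S}$ if $\mathrm{FWER}(\mathcal R)\le\alpha$ and if, under every $P_f$, it rejects all the $S$ with $\|\Pi_Sf\|\ge r_S$ with probability at least $1-\beta$.

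**Theorem 2.** *There is an absolute constant $C_0$ with the following property. If some multiple test achieves the positive radii $(r_S)$, then the single-step chi-square test*
$$\{S\in\mathcal S:\ T_S>C_0\,r_S^2\ln(e+r_S)\}$$
*achieves the radii $3r_S\sqrt{C_0\ln(e+r_S)}$.*

Thus any attainable family of radii is nearly attained by aggregating chi-square tests. The loss for a hypothesis depends only on its own radius.

### 3.3. Sharpness

When all the subspaces have the same dimension, we say that $\mathcal R$ is *ranked* if $S\in\mathcal R$ and $T_{S'}>T_S$ imply $S'\in\mathcal R$. This means that hypotheses are rejected in the order of their chi-square $p$-values, with any data-driven stopping rule. The Bonferroni, Holm and step-down min-$p$ procedures are ranked, and so is $\mathcal R_\chi$.

**Theorem 3.** *For every integer $K\ge K_0(\alpha,\beta)$, there are a number $a$ and two collections $\mathcal S$ and $\mathcal S'$ in suitable Euclidean spaces, each made of $N$ subspaces of dimension $D$, such that $\ln\ln N\asymp\ln D\asymp\ln a\asymp K$ and the following hold.*

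(a) *Both collections satisfy $Q\asymp Ka$, $L\asymp K$ and $\Lambda^2+s^2\le a$. A bijection between them preserves $\Delta$ up to absolute factors.*

(b) *$m\mathrm{FWSR}(\mathcal S)^2\asymp a$, whereas $m\mathrm{FWSR}(\mathcal S')^2\asymp Ka$.*

(c) *If a multiple test $\mathcal R$ of $\mathcal S$ has $\mathrm{FWER}(\mathcal R)\le\alpha$ and is either ranked or a single-step chi-square test, then $\mathrm{FWSR}(\mathcal R)^2\ge cKa$.*

Both bounds of Theorem 1 are therefore attained when $L$ is large, and the logarithmic losses in Theorems 1 and 2 have the right order. Moreover, the orders of $D$, $\ln N$, $Q+\Lambda^2$ and of all the mutual distances do not suffice to determine the order of the minimax rate.

## 4. Perspectives

Our alternatives are unrestricted, so Theorem 1 does not contain the results of [9] for sparse vectors. Combining an arbitrary collection with a restricted class of alternatives would require other priors. Our lower bound also uses the invariance of linear hypotheses under dilation, and does not apply as it stands to affine or convex hypotheses.

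Theorem 3 leaves open the search for a finer quantity giving the minimax rate up to a constant for every collection. The optimal test constructed in its proof uses the data to decide which partial hypotheses are worth testing. A general version of this idea would be of interest.

## 5. Proofs of the main results

### 5.1. Proof of the upper bound in Theorem 1

**Lemma 4.** *For every $f$ and $y\ge1$, with $P_f$-probability at least $1-e^{-y}$, all $S\in\mathcal S$ satisfy*
$$\big|T_S-\|\Pi_Sf\|^2\big|\le\tfrac12\|\Pi_Sf\|^2+C\big(Q+\Lambda^2+\sqrt{Dy}+y\big).$$

*Proof.* Write $T_S-\|\Pi_Sf\|^2=Z_S+2\langle\Pi_Sf,\varepsilon\rangle$.

The set where $\max_S|Z_S|\le2Q$ has Gaussian measure at least $1/2$. With probability at least $1-e^{-y}/2$, the vector $\varepsilon$ is within $t=\sqrt{2y}$ of this set. In that case
$$\max_S|Z_S|\le2Q+2t\sqrt{D+2Q}+t^2\le C(Q+\sqrt{Dy}+y).$$

For $j\ge0$, let $t_j=3\cdot2^j\sqrt y$ and $R_j=16\cdot2^j(\Lambda+3\sqrt y)$. By the definition of $\Lambda$ and (G1), except with probability $\sum_j2e^{-t_j^2/2}\le e^{-y}/2$, we have for all $j$ and $S$
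$$\|\Pi_Sf\|\le R_j\ \Longrightarrow\ |\langle\Pi_Sf,\varepsilon\rangle|\le R_j(\Lambda+t_j)\le R_j^2/16 .$$
Taking the smallest admissible $j$ gives $2|\langle\Pi_Sf,\varepsilon\rangle|\le\|\Pi_Sf\|^2/2+R_0^2/8$. ∎

Take $y=x$ and let $b=C(Q+\Lambda^2+s^2)$ be the resulting remainder. The case $f=0$ shows that $q_\alpha\le b$. For any $f$, with probability at least $1-\beta$, every $S$ with $\|\Pi_Sf\|^2>4b$ satisfies $T_S>b$ and is rejected. This proves the upper bound.

### 5.2. Proof of the lower bound in Theorem 1

Fix $r_0>m\mathrm{FWSR}(\mathcal S)$ and a test $\mathcal R$ that achieves the constant radius $r_0$. Set $r=7r_0$ and $\rho=20r$. We shall show that $s\le Cr$, $\Lambda\le Cr$ and $Q\le CLr^2$. Letting $r_0$ decrease to $m\mathrm{FWSR}(\mathcal S)$ then gives the result.

**Lemma 5.** *One has $s\le Cr$ and $r\ge D^{1/4}\ge1$. Moreover, there is a randomized set $\mathcal A\subset\mathcal S$, computed from $X$, such that for every $f$,*
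$$P_f\Big(\{S:\Pi_Sf=0\}\subset\mathcal A\subset\{S:\|\Pi_Sf\|\le r\}\Big)\ge0.99.\tag{4}$$

*Proof.* The first part follows the classical argument of [3, 12]. Take $S$ of dimension $D$, and let $\bar P$ be a mixture of distributions $P_f$ with $f\in S$ and $\|f\|=r_0$. Applying data processing to the event $\{S\in\mathcal R\}$ and using $\alpha\beta\le1/16$, we get
$$\mathrm{KL}(\bar P,P_0)+\mathrm{KL}(P_0,\bar P)\ge(1-\alpha-\beta)\ln\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\ge\frac{3x}8 .$$
A single $f$ gives $r_0^2\ge3x/8$.

Now give $f$ independent symmetric coordinates $\pm u$ in an orthonormal basis of $S$, where $u^2=r_0^2/D$. The likelihood ratio of one coordinate is $e^{-u^2/2}\cosh(uz)$. Since $t^2/2-t^4/12\le\ln\cosh t\le t^2/2$, the two divergences are at most $D\ln\cosh u^2\le Du^4/2$ and $Du^4/4$. Hence $r_0^4\ge Dx/2\ge D$.

For (4), combine $X$ with 48 independent standard Gaussian vectors through an orthogonal matrix whose first column has all entries $1/7$. This produces 49 independent vectors with distribution $P_{f/7}$. Apply $\mathcal R$ to each of them, and let $\mathcal A$ consist of the $S$ rejected by a proportion at most $\alpha+1/4$ of the runs.

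By Hoeffding's inequality, except with probability $2e^{-49/8}<0.01$, a proportion less than $\alpha+1/4$ of the runs reject a true hypothesis, and a proportion less than $\beta+1/4$ miss some $S$ with $\|\Pi_Sf\|\ge r$. Since $3/4-\beta\ge\alpha+1/4$, (4) follows. ∎

We shall use priors of the form $f=\tau\Pi_S^\perp h$, with $h$ independent of $\varepsilon$. Then $X$ has the centered Gaussian law $\Gamma_{S,\tau}$ with covariance $I+\tau^2\Pi_S^\perp$, whose inverse is $I-\tau^2(1+\tau^2)^{-1}\Pi_S^\perp$. Consequently,
$$\mathrm{KL}(\Gamma_{S,\tau},\Gamma_{S',\tau})+\mathrm{KL}(\Gamma_{S',\tau},\Gamma_{S,\tau})=\frac{\tau^4\Delta(S,S')^2}{2(1+\tau^2)}\le\frac{\tau^4}2\Delta(S,S')^2.\tag{5}$$

*Large scales.* Let $\mathcal N(\delta)$ be the least number of closed $\Delta$-balls of radius $\delta$, centered in $\mathcal S$, that cover $\mathcal S$.

**Lemma 6.** *For every $\delta\ge\rho$, $\ln\mathcal N(\delta)\le Cr^4/\delta^2$.*

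*Proof.* Let $S_1,\dots,S_M\in\mathcal S$ lie in a ball of radius $2\delta$ and be more than $\delta$ apart. Suppose first that $M\le e^{\delta^2/32}/4$. Draw $J$ uniformly from $\{1,\dots,M\}$, and set $f=\tau\Pi_{S_J}^\perp h$ with $\tau=4r/\delta$.

If $j\ne J$ and $D_{S_j}\ge D_{S_J}$, then (1) shows that $G=\Pi_{S_j}\Pi_{S_J}^\perp$ satisfies $\|G\|_F^2\ge\delta^2/2$. The Cauchy–Schwarz inequality in a basis of singular vectors gives $\mathbb E\|Gh\|\ge\sqrt{2/\pi}\,\|G\|_F\ge\delta/2$. By (G1), $\|\Pi_{S_j}f\|>\tau\delta/4=r$ except with probability $e^{-\delta^2/32}$.

It follows from (4) that, with probability at least $1/2$, $S_J$ is the unique element of largest dimension in $\mathcal A\cap\{S_1,\dots,S_M\}$. Fano's inequality and (5) yield
$$\ln M\le2\ln2+1024\,r^4/\delta^2 .$$
Since $\delta\ge20r\ge20$, the right-hand side is smaller than $\ln\lfloor e^{\delta^2/32}/4\rfloor$. A larger separated family would contain a subfamily contradicting this bound, so the restriction on $M$ always holds.

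If $\delta^2\ge2r^4$, then $\delta^2\ge2D$ and $M=1$. Thus $\ln M\le Cr^4/\delta^2$ in all cases. Taking maximal separated families gives $\ln\mathcal N(\delta)\le\ln\mathcal N(2\delta)+Cr^4/\delta^2$, and we sum over dyadic scales. ∎

*Small scales.* By Lemma 6, $\mathcal S$ is covered by $e^{Cr^2}$ balls of radius $\rho$. Let $\mathcal C\subset\mathcal S$ be one of them, with center $S_0$, and write $\Pi_0=\Pi_{S_0}$.

**Lemma 7.** $\ \mathbb E\max_{S\in\mathcal C}\|\Pi_S\Pi_0^\perp\xi\|\le6\rho$.

*Proof.* For nonempty $\mathcal B\subset\mathcal C$, set $F_{\mathcal B}(\xi)=\max_{S\in\mathcal B}\|\Pi_S\Pi_0^\perp\xi\|$ and $\omega(\mathcal B)=\mathbb EF_{\mathcal B}(\xi)$. Let $\mu$ be the law of the maximizer in $F_{\mathcal C}(\xi)$, ties being broken in a fixed order. The function $F_{\mathcal C}-F_{\mathcal B}$ is 2-Lipschitz and vanishes with probability at least $\mu(\mathcal B)$. Hence
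$$\mu(\mathcal B)\le\exp\big(-(\omega(\mathcal C)-\omega(\mathcal B))^2/8\big).\tag{6}$$

Draw $S_1$ from $\mu$, independently of $(h,\varepsilon)$, and write $\Pi_1=\Pi_{S_1}$. Let $f=\Pi_1^\perp h$ and $\mathcal B=\mathcal A\cap\mathcal C$. Given $S_1$, $X$ and the randomization, the set $\mathcal B$ is fixed and $f$ is distributed as
$$\tfrac12\Pi_1^\perp X+2^{-1/2}\,\Pi_1^\perp\xi .$$
By Markov's inequality, with probability at least $0.96$, the conditional probability of the event in (4) is at least $3/4$. Suppose that this is the case.

Then $S_1\in\mathcal B$. Using both $\xi$ and $-\xi$, we also see that $\max_{S\in\mathcal B}\|\Pi_S\Pi_1^\perp\xi\|\le\sqrt2\,r$ with probability at least $1/2$. By (G1), this maximum has expectation at most $\sqrt2\,r+\sqrt{2\ln2}\le3r$. Since $\mathbb E\|(\Pi_1-\Pi_0)\xi\|\le\rho$, we obtain $\omega(\mathcal B)\le2\rho$.

Set $p=\exp(-(\omega(\mathcal C)-2\rho)_+^2/8)$. By (6), the event
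$$\Omega=\{S_1\in\mathcal B,\ \mu(\mathcal B)\le p\}$$
has probability at least $1/2$. If instead $X$ is drawn from $\Gamma_{S_0,1}$ independently of $S_1$, then $\Omega$ has probability at most $p$. By (5), the divergence between the two joint laws is at most $\rho^2/2$. Inequality (2) gives
$$(\omega(\mathcal C)-2\rho)_+^2/16\le\ln2+\rho^2/2\le\rho^2.\qquad∎$$

**Lemma 8.** *Let $\Theta\subset\bigcup_{S\in\mathcal C}S^\perp$ be bounded. If $\Pi_0\Theta$ is contained in a ball of radius 1 and $w(\Pi_0^\perp\Theta)\le6\rho$, then $w(\Pi_0\Theta)\le Cr$.*

*Proof.* We first estimate $\Pi_0f$, for $f\in\bigcup_{S\in\mathcal C}S^\perp$, from two independent observations $X$ and $X'=f+\varepsilon'$. Choose $\hat S\in\mathcal A\cap\mathcal C$ using $X$, with $\hat S=S_0$ if this set is empty. Then
$$\Pi_0\Pi_{\hat S}^\perp X'-\Pi_0f=-\Pi_0\Pi_{\hat S}f+\Pi_0\Pi_{\hat S}^\perp\varepsilon' ,$$
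and $\|\Pi_0\Pi_{\hat S}^\perp\|_F\le\rho$ by (1). By (4) and Markov's inequality, this error has norm at most $r+2\rho\le3\rho$ with probability at least $1/2$.

Let $t\le1$, and take $M$ points of $\Theta$ whose projections on $S_0$ lie in a ball of radius $2t$ and are more than $t$ apart. By Sudakov's inequality, $\Pi_0^\perp\Theta$ is covered by $e^{Cr^2/t}$ balls of radius $\sqrt t$. We can therefore keep $M'\ge Me^{-Cr^2/t}$ of the points, say $\theta_1,\dots,\theta_{M'}$, such that
$$\|\theta_i-\theta_j\|^2\le16t^2+4t\le20t .$$

Consider the means $f_j=(6\rho/t)\theta_j$. They belong to $\bigcup_{S\in\mathcal C}S^\perp$, and their projections on $S_0$ are more than $6\rho$ apart. The above estimator thus recovers $j$ with probability at least $1/2$. The divergences between the laws of $(X,X')$ are at most $720\rho^2/t$. Fano's inequality gives $\ln M'\le Cr^2/t$, and hence $\ln M\le Cr^2/t$.

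Summing over dyadic scales, we find $\ln\mathcal N(\Pi_0\Theta,t)\le Cr^2/t$ for $t\le1$. Dudley's inequality gives $w(\Pi_0\Theta)\le Cr\int_0^1t^{-1/2}dt\le Cr$. ∎

We can now bound $\Lambda$. Fix $f$ and let $\Xi=\{\Pi_Sf:S\in\mathcal C,\ \|\Pi_Sf\|\le1\}$. For $z=\Pi_Sf\in\Xi$,
$$\langle\Pi_0^\perp z,\xi\rangle=\langle z,\Pi_S\Pi_0^\perp\xi\rangle\le\|\Pi_S\Pi_0^\perp\xi\| ,$$
so $w(\Pi_0^\perp\Xi)\le6\rho$ by Lemma 7. Lemma 8 applies to $\Theta=f-\Xi$ and gives $w(\Pi_0\Xi)\le Cr$. Hence $w(\Xi)\le Cr$. Taking the union over the $e^{Cr^2}$ balls with (G1), we conclude that
$$\Lambda\le Cr.\tag{7}$$

**Lemma 9.** $\ \mathbb E\max_{S\in\mathcal C}\|\Pi_S^\perp\Pi_0\xi\|\le Cr$.

*Proof.* We use the decomposition
$$\Pi_S^\perp\Pi_0\xi=\Pi_0\Pi_S^\perp\Pi_0\xi-\Pi_0^\perp\Pi_S\Pi_0\xi .$$

For the first term, let $\Theta=\{\Pi_S^\perp z:S\in\mathcal C,\ z\in S_0,\ \|z\|\le1\}$. For $z\in S_0$ one has $\langle\Pi_0^\perp\Pi_S^\perp z,\xi\rangle=-\langle z,\Pi_S\Pi_0^\perp\xi\rangle$, so $w(\Pi_0^\perp\Theta)\le6\rho$ by Lemma 7. Lemma 8 gives
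$$\mathbb E\max_{S\in\mathcal C}\|\Pi_0\Pi_S^\perp\Pi_0\xi\|=w(\Pi_0\Theta)\le Cr .$$

For the second term, set $G_S=\Pi_S\Pi_0^\perp$. By Jensen's inequality, it suffices to bound $\nu=\mathbb E\max_{S\in\mathcal C}\|G_S^\top\xi\|$, and we may assume $\nu>3$. Let $\hat S$ be the maximizer, and let $v$ be a unit vector with $G_{\hat S}^\top\xi=\|G_{\hat S}^\top\xi\|\,v$. Set $t=4\rho$ and $Y=h+tv$, with $h$ independent of $\xi$.

Since $\|G_{\hat S}\|_F\le\rho$, the three inequalities
$$\|G_{\hat S}h\|\le t,\qquad\langle h,v\rangle\ge-t/2,\qquad\|G_{\hat S}^\top\xi\|\ge\nu-3$$
hold together with probability at least $1/2$. They imply $\|G_{\hat S}Y\|\le2t$ and $\langle G_{\hat S}Y,\xi\rangle\ge t(\nu-3)/2$. Writing $g=\Pi_0^\perp Y/(2t)$, they therefore imply the event
$$\Omega=\{\exists S\in\mathcal C:\ \|\Pi_Sg\|\le1,\ \langle\Pi_Sg,\xi\rangle\ge(\nu-3)/4\}.$$

If instead $Y$ is standard Gaussian and independent of $\xi$, then conditioning on $Y$ and using (G1) shows that $\Omega$ has probability at most $\exp\big(-((\nu-3)/4-\Lambda)_+^2/2\big)$. The divergence between the two laws of $(\xi,Y)$ is $t^2/2$. By (2) and (7), $\nu\le Cr$. ∎

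*The bound on $Q$.* Write $\varepsilon_0=\Pi_0\varepsilon$ and $\varepsilon_1=\Pi_0^\perp\varepsilon$. For $S\in\mathcal C$,
$$Z_S-Z_{S_0}=\|\Pi_S\varepsilon_1\|^2+2\langle\Pi_S\varepsilon_1,\varepsilon_0\rangle-\|\Pi_S^\perp\varepsilon_0\|^2-(D_S-D_{S_0}),$$
and $|D_S-D_{S_0}|\le\rho^2$ by (1).

By Lemmas 7 and 9 and (G1), except with probability $2e^{-y}$, both $R=\max_{\mathcal C}\|\Pi_S\varepsilon_1\|$ and $\max_{\mathcal C}\|\Pi_S^\perp\varepsilon_0\|$ are at most $Cr+\sqrt{2y}$. Given $\varepsilon_1$, the set $\{\Pi_S\varepsilon_1:S\in\mathcal C\}$ has width at most $R\Lambda$, and so does its projection on $S_0$. As $\varepsilon_0$ is independent of $\varepsilon_1$, we have
$$\max_{S\in\mathcal C}|\langle\Pi_S\varepsilon_1,\varepsilon_0\rangle|\le R(\Lambda+\sqrt{2y})$$
except with probability $2e^{-y}$. Together with (7), this gives for all $y>0$
$$\mathbb P\Big(\max_{S\in\mathcal C}|Z_S-Z_{S_0}|>C(r^2+y)\Big)\le4e^{-y}.$$
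By a union bound and integration, the largest of these oscillations over the $e^{Cr^2}$ balls has expectation at most $Cr^2$.

It remains to chain the centers. Let $\delta_j=2^j\rho$, and let $J$ be the least $j\ge0$ with $\delta_j^2\ge\bar D$, so that $\mathcal N(\delta_J)=1$. For $j<J$, link each center of a minimal $\delta_j$-covering to a center of a minimal $\delta_{j+1}$-covering within distance $\delta_{j+1}$. Put $H_j=\ln(2\mathcal N(\delta_j))$. By (G3),
$$Q\le Cr^2+\sqrt{2D}+C\sum_{j<J}\big(\delta_j\sqrt{H_j}+H_j\big).$$

For $j<J$ we have $\delta_j^2<2r^4$ and $N\ge2$. Lemma 6 therefore gives $H_j\le C\min(r^4/\delta_j^2,\ \ln N)$. The terms $H_j$ sum to at most $Cr^2$, and so do the terms $\delta_j\sqrt{H_j}$ with $\delta_j^2\le r^4/\ln N$. Each remaining term is at most $Cr^2$ and has $\max(r^2,r^4/\ln N)<\delta_j^2<\bar D$. Counting these terms, we get
$$Q\le Cr^2\ln\Big(e+\frac{\bar D\,(r^2\wedge\ln N)}{r^4}\Big).$$
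If $z=Q/r^2\ge1$, this implies $z\le C(L+2\ln z)$, and hence $z\le CL$. The same bound is trivial if $z<1$. This completes the proof of Theorem 1. ∎

### 5.3. Proof of Theorem 2

The inequality $r_0^4\ge D$ from the proof of Lemma 5, applied to a single hypothesis, shows that $r_S\ge1$. For $j\ge1$, let $\mathcal S_j=\{S:2^{j-1}\le r_S<2^j\}$. If this collection is nonempty, then $m\mathrm{FWSR}(\mathcal S_j)\le2^j$. By Theorem 1 and (3), its parameters satisfy
$$\Lambda_j^2+\sqrt{D_jx}+x\le C4^j,\qquad L_j\le C\ln(eD_j)\le Cj,\qquad Q_j\le Cj4^j .$$

Apply Lemma 4 to each $\mathcal S_j$ with $y=x+j$. With probability at least $1-\alpha\beta$, all $S\in\mathcal S$ satisfy
$$\big|T_S-\|\Pi_Sf\|^2\big|\le\tfrac12\|\Pi_Sf\|^2+t_S,\qquad t_S=C_0r_S^2\ln(e+r_S),$$
for a suitable absolute constant $C_0$. On this event no true hypothesis is rejected, and every $S$ with $\|\Pi_Sf\|^2>4t_S$ is rejected. ∎

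### 5.4. Proof of Theorem 3

All limits are taken as $K\to\infty$. For $0\le k\le K$, set
$$d_k=121^{3K-k},\qquad a=\sqrt{Kd_0},\qquad\ell_k=a^2/d_k=K\,121^k,\qquad m_k=\lceil e^{A\ell_k}\rceil,$$
where $A\ge30$ is an absolute constant chosen below. Note that $\ell_K=o(a)$ and $a=o(d_K)$.

*Construction.* Consider a rooted tree of depth $K$ in which each node of depth $k-1$ has $m_k$ children. It has at most $e^{C\ell_k}$ nodes of depth $k$. Attach the space $U_{\rm root}=\mathbb R^{d_0}$ to the root. For each node $v$ of depth $k\ge1$, with parent $u$, draw independently a uniformly distributed orthogonal decomposition
$$U_u=V_v\oplus W_v\oplus U_v$$
into spaces of dimensions $119d_k$, $d_k$ and $d_k$. Let $E_v=W_v\oplus U_v$. Let $S_v$ be the orthogonal sum of the spaces $V_{v'}$ along the path from the root to $v$, with $S_{\rm root}=\{0\}$. The collection $\mathcal S$ consists of the $S_v$ for which $v$ is a leaf.

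We need two properties. The first is
$$\|\Pi_{E_v}\Pi_{E_{v'}}\|_{\rm op}\le1/2\quad\text{for all distinct siblings }v,v'.\tag{8}$$
The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, are at most $\sqrt p+\sqrt q+t$ and at least $\sqrt p-\sqrt q-t$, each bound failing with probability at most $e^{-t^2/2}$ ([8], Theorem II.13). Represent $E_{v'}$ as the range of such a matrix $G$ of size $121d_k\times2d_k$, and take $t=\sqrt{d_k}$. The norm in (8) is at most
$$\frac{\|\Pi_{E_v}G\|_{\rm op}}{s_{\min}(G)}\le\frac{2\sqrt2+1}{10-\sqrt2}<\frac12,$$
except with probability $2e^{-d_k/2}$. Since $\ell_K=o(d_K)$, a union bound shows that (8) holds with probability tending to 1.

The second property is that, for a fixed child $v_1$ of the root,
$$\mathbb P_\varepsilon\big(Z_{S_v}\ge Ka/2\text{ for some leaf }v\text{ below }v_1\big)\ge0.9.\tag{9}$$
To prove it, let $\theta=\|\Pi_{U_{v_1}}\varepsilon\|^2/d_1$ and descend from $v_1$ as follows. Suppose that we have reached a node $u$ of depth $k-1$ with $y=\|\Pi_{U_u}\varepsilon\|^2\le\theta d_{k-1}$. Condition on $\varepsilon$ and on the spaces of depth less than $k$. For each child $v$, the squared norms of the projections of $\varepsilon$ on $V_v$, $W_v$ and $U_v$ are distributed as
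$$y\,(Y_1,Y_2,Y_3)/(Y_1+Y_2+Y_3),$$
where the $Y_i$ are independent chi-square variables with $119d_k$, $d_k$ and $d_k$ degrees of freedom. These triples are independent for different children.

By Stirling's formula, the $\chi^2(d)$ density at $d+z$ is at least $cd^{-1/2}e^{-z^2/(2d)}$ when $|z|\le d/2$. The event
$$Y_1-119d_k\in[3a,4a],\qquad Y_2-d_k\in[-2a,-a],\qquad Y_3-d_k\in[-a,0]$$
thus has probability at least $e^{-C_1\ell_k}$, where $C_1$ does not depend on $A$. On this event $Y_1+Y_2+Y_3\ge d_{k-1}$. We choose $A\ge C_1+1$. Then, except with probability $\exp(-e^{\ell_k})$, some child $v$ satisfies
$$\|\Pi_{W_v}\varepsilon\|^2\le\theta(d_k-a),\qquad\|\Pi_{U_v}\varepsilon\|^2\le\theta d_k ,$$
and we move to the first such child.

With probability tending to 1, this produces a path $v_1,\dots,v_K$ ending at a leaf. The space $U_{v_1}$ is the orthogonal sum of $U_{v_K}$ and of the spaces $V_{v_k}$ and $W_{v_k}$, $k\ge2$. With $D'=\sum_{k\ge2}\dim V_{v_k}\le d_1$, it follows that
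$$\sum_{k\ge2}\|\Pi_{V_{v_k}}\varepsilon\|^2\ge\theta\big(D'+(K-1)a\big).$$
Therefore
$$Z_{S_{v_K}}\ge Z_{V_{v_1}}+(\theta-1)D'+\theta(K-1)a .$$
The first two terms are $O_{\mathbb P}(\sqrt{d_0})$, and $\theta\to1$ in probability. The event in (9) hence has probability tending to 1 under the joint law of $\varepsilon$ and the spaces. For large $K$, we can fix spaces satisfying both (8) and (9).

To define $\mathcal S'$, choose one node $u_k$ of depth $k-1$ for each $k=1,\dots,K$. In the external orthogonal sum of the spaces $U_{u_k}$, let $\mathcal S'$ consist of all the subspaces $\bigoplus_kV_{j_k}$, where $j_k$ is any child of $u_k$.

Both collections are indexed by $\prod_k\{1,\dots,m_k\}$, and all their subspaces have dimension $D=119\sum_{k\ge1}d_k$. Consider two indices that first differ at place $k$.

- In $\mathcal S'$, (8) gives $3d_k\le\Delta^2\le4\sum_{i\ge k}d_i\le5d_k$.
- In $\mathcal S$, the two subspaces have the form $S_u\oplus(U_u\ominus F)$ and $S_u\oplus(U_u\ominus F')$. Here $W_v\subset F\subset E_v$ and $W_{v'}\subset F'\subset E_{v'}$ for two siblings $v,v'$, and $\dim F=\dim F'$. So (8) gives $3d_k/2\le\Delta^2\le4d_k$.

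Thus both collections have $N=\prod_{k\ge1}m_k$ distinct elements and comparable distances, and $\ln N\asymp\ell_K$.

In both collections, $Z_S$ is a sum of $K$ variables $Z_{V_v}$, one of each depth. By (3),
$$Q\le C\sum_{k=1}^K\big(\sqrt{d_{k-1}\ell_k}+\ell_k\big)\le CKa,\qquad\Lambda^2+s^2=o(a).\tag{10}$$

*An optimal test for $\mathcal S$.* Let $b=C_2a$, with $C_2$ a large absolute constant. Declare the root *visited*. Declare a child $v$ of a visited node $u$ visited if $T_{U_u}>100b$ and $T_{V_v}\le b$. Reject a leaf if its path contains a node $v$, other than the root, such that either $T_{V_v}>b$, or $v$ is visited and $T_{S_v}>b$.

Fix $f$. Call a child $v$ of $u$ *critical* if $\|\Pi_{U_u}f\|^2>66b$ and $\|\Pi_{V_v}f\|^2\le4b$. A node has at most one critical child. Indeed, if $v$ and $v'$ were both critical, then by (8) the vector $z=\Pi_{U_u}f$ would satisfy
$$\|z\|\le\|\Pi_{V_v}z\|+\|\Pi_{E_v}\Pi_{V_{v'}}z\|+\|\Pi_{E_v}\Pi_{E_{v'}}z\|\le4\sqrt b+\|z\|/2 ,$$
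that is, $\|z\|^2\le64b$. The nodes reached from the root through critical children therefore form a single path $\pi$, which depends only on $f$.

For each $k$, apply Lemma 4 and (3), with $y=\ell_k$, to the spaces $V_v$ of depth $k$ and $U_u$ of depth $k-1$. Apply them also, with $y=K$, to the at most $K$ nonzero spaces $S_v$ with $v\in\pi$. If $C_2$ is large enough, all these spaces $F$ satisfy
$$\big|T_F-\|\Pi_Ff\|^2\big|\le\tfrac12\|\Pi_Ff\|^2+b$$
with probability tending to 1, uniformly in $f$. On this event every visited node belongs to $\pi$, and so no true hypothesis is rejected.

On the same event, let $S$ correspond to a leaf that is not rejected, and let $u$ be the last visited node on its path. Then $\|\Pi_{S_u}f\|^2\le4b$. If $u$ is not the leaf, the next node $v$ has $T_{V_v}\le b$ and is not visited. Hence $T_{U_u}\le100b$ and $\|\Pi_{U_u}f\|^2\le202b$. Since $S\subset S_u\oplus U_u$, we obtain $\|\Pi_Sf\|^2\le206b$ in both cases. Thus $m\mathrm{FWSR}(\mathcal S)^2\le Ca$ for large $K$.

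*A lower bound for $\mathcal S'$.* For each $k$, draw independently a uniform child $J_k$ of $u_k$ and a standard Gaussian vector $h_k$ of $U_{u_k}$. Let $f$ have components $f_k=\sqrt{a/d_k}\,\Pi_{E_{J_k}}h_k$. The hypothesis indexed by $(J_1,\dots,J_K)$ is true, and $\min_k\|f_k\|^2\ge a/2$ with probability tending to 1.

The blocks are independent, and by (5) the divergences within block $k$ are at most $2\ell_k$. By Fano's inequality, any estimator of $J_k$ is correct with probability at most $3/A\le1/10$. By Markov's inequality, any estimator of $(J_1,\dots,J_K)$ is wrong in at least $K/2$ places with probability at least $4/5$. By (8), each wrong place contributes at least $3\|f_k\|^2/4$ to the squared distance from $f$ to the selected hypothesis.

Now take a test achieving a constant radius $r$, and select a hypothesis that it does not reject, if there is one. With probability at least $1/2$, such a hypothesis exists and is within $r$ of $f$. For large $K$ the above events intersect, so $r^2\ge3Ka/16$.

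Together with (10) and the upper bound in Theorem 1, this gives $m\mathrm{FWSR}(\mathcal S')^2\asymp Ka$ and $Q\asymp Ka$ for $\mathcal S'$. For $\mathcal S$, (9) and (10) give $Q\asymp Ka$. In both cases $\bar D(Q\wedge\ln N)/Q^2\asymp121^K/K^2$, so $L\asymp K$. The lower bound in Theorem 1 now yields $m\mathrm{FWSR}(\mathcal S)^2\ge ca$. This proves (a) and (b).

*Proof of* (c). Let $\mathcal R$ be ranked, and take $f\in W_{v_1}$ with $\|f\|^2=Ka/4$. All the hypotheses below $v_1$ are true. Fix $S\in\mathcal S$ below another child of the root. By (8), $\|\Pi_Sf\|^2\ge3Ka/16$. The statistic $T_S$ has mean at most $Ka/4$ and variance at most $2d_0+Ka$, so $T_S<Ka/2$ with probability tending to 1.

By (9), with probability at least $0.8$, some true hypothesis has a larger statistic than $S$. In that case $\mathcal R$ either rejects a true hypothesis or misses $S$. Since $0.8>\alpha+\beta$, we get $\mathrm{FWSR}(\mathcal R)^2\ge3Ka/16$.

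Finally, let $\mathcal R$ be a single-step chi-square test. Its FWER at $f=0$ and (9) force $t_S\ge Ka/2$ for some $S$. If $f\in S$ and $\|f\|^2=Ka/4$, this hypothesis is missed with probability tending to 1. Hence $\mathrm{FWSR}(\mathcal R)^2\ge Ka/4$. ∎
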